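# Heterogeneous Block Activation with a Finite Seed Pool: The Minimax Error Floor and the Limits of ZorBA

Claude

*Autonomous unpublished manuscript*

**Abstract.** ZorBA fine-tunes a model with $d$ parameters and $M$ blocks. It gives each client a fixed subset of the blocks and draws all perturbations from a pool of $P$ shared seeds. The heterogeneity term in its convergence bound grows with neither $d$ nor $1/P$. We determine how small this term can be.

Let $1\ll P\ll d/M$, and let the worst-case losses depend on the pool. The best squared gradient norm that any method confined to the pool and to the activation matrix $\mathbf A$ can guarantee is $(1\pm o(1))\,\Gamma(\mathbf A)\,\sigma_G^2\,d/(MP)$, up to a dimension-free additive term and the trivial cap set by the initial gap. Here $\sigma_G$ bounds the gradient dissimilarity. The constant $\Gamma(\mathbf A)$ is within one of the fractional covering number of $\mathbf A$, and it vanishes only under full activation.

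For small step sizes and smoothing constants, ZorBA pays a factor of order $d/P$ even on losses that are independent of the pool, so its dimension-free bound fails. We prove a replacement bound, which contains a factor exponential in the number of rounds. For an explicit class of rank-deficient activation matrices this factor is necessary, even with identical quadratic losses and exact directional derivatives. Our upper bounds assume exact loss values and a global effective-rank condition.

## I. Introduction

Zeroth-order methods fine-tune large language models with forward passes only. Their convergence rate is set by the effective rank of the Hessian rather than by the dimension $d$ [2]. In federated learning, they also let clients exchange seeds and scalars in place of gradients [3]. Qin et al. [4] proposed drawing all perturbations from a fixed pool of $P$ seeds, so that a bounded number of coefficients describes the model.

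ZorBA, by Meng, Tang and Wong [1], combines such a pool with heterogeneous block activation. Their dimension-free bound has a bias of order $N\Lambda(\mathbf A)\sigma_G^2$. Here $N$ is the number of clients, and $\Lambda(\mathbf A)$ measures how unpopular the activated blocks are.

However, the existing theory leaves two gaps. First, the analyses in [1]–[3] treat each perturbation as independent of the current model, which fails once a seed recurs. The argument in [4] suggests that a few thousand seeds behave like fresh ones. Yin et al. [5] do condition on the pool, but control the gradient projected onto its span. Second, analyses of partial model training such as [1], [6] give upper bounds in terms of how many clients train each parameter. They do not identify what the best method can achieve.

We therefore ask: *How accurate can any method be when it is restricted to a fixed activation matrix and a finite seed pool, and how far is ZorBA from that limit?*

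Our contributions, under the assumptions of Section II, are as follows.

- We find the minimax heterogeneity floor of all such methods, including its leading constant, when the losses may depend on the pool (Theorem 1). The pool amplifies heterogeneity by $d/(MP)$, and the activation matrix enters through a covering quantity.
- We prove a convergence bound for ZorBA that accounts for the pool (Theorem 2). It has two new factors: $1+d/P$, and an exponential in the number of rounds. Both reduce to constants when $P$ is a large multiple of $d$.
- We show that both factors are needed on losses independent of the pool. The first arises, for small step sizes and smoothing constants, under every matrix other than full activation (Theorem 3). The second arises for *skewed* matrices (Theorem 4). It is caused by ZorBA's normalization by popularity, and a symmetric normalization reduces it to a linear factor.

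Several ingredients have precedents. The two-instance argument in Theorem 1 is standard (see, e.g., [7]), and our aggregation weights follow the optimal recovery approach of [8]. Instability from an unmatched transpose is known in tomography [9]. Theorem 4 involves a non-Hermitian Wishart matrix. The one-parameter Gaussian model is analyzed in [10], [11], and spectral boundaries of correlated models are studied in [12]. We need a real model with general correlations, and treat it directly using the row-distance expansion of the determinant, as in [13].

Section II gives the model. Section III determines the minimax floor, and Section IV analyzes ZorBA. Section V evaluates the bounds at the parameters of [1], and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\operatorname{adj}$ the adjugate. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. Expectations of iterates are conditional on the pool. We write $\operatorname{avg}$ for $\frac1T\sum_{t=1}^T\mathbb E$.

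## II. System Model

**Block Activation:** The model $\mathbf w=[\mathbf w_1;\dots;\mathbf w_M]$ has blocks of dimension $d_0=d/M$ and starts at $\mathbf w^1=\mathbf 0$. Client $n$ evaluates its loss $f_n$ exactly, and $f=\frac1N\sum_nf_n$.

The activation matrix $\mathbf A\in\{0,1\}^{M\times N}$ is fixed. It has columns $\mathbf a_n$ and no zero row or column. Block $m$ is activated by the clients in $\mathcal S_m$, and its popularity is $c_m=|\mathcal S_m|$. Let $\mathbf D=\operatorname{diag}(c_m)$. The design objective of [1] is $\Lambda(\mathbf A)=\sum_n\max_m(a_{m,n}/c_m)^2$.

**Seed Pool:** The pool consists of independent vectors $\mathbf v_1,\dots,\mathbf v_P\sim\mathcal N(\mathbf 0,\mathbf I_d)$. Define
$$\mathbf V_m=[\mathbf v_{1,m},\dots,\mathbf v_{P,m}],\qquad \mathbf U_p=\operatorname{blkdiag}(\mathbf v_{p,1},\dots,\mathbf v_{p,M})\in\mathbb R^{d\times M},\qquad \nu=d_0/P .$$
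Let $\mathcal V$ be the set of models whose $m$-th block lies in the range of $\mathbf V_m$ for every $m$.

**ZorBA:** Each round draws a uniform $Q$-subset $\mathcal Q^t$ of the pool, independently of the past. The update is
$$\rho_{p,n}=\frac{f_n(\mathbf w^t+\mu\mathbf U_p\mathbf a_n)-f_n(\mathbf w^t)}{\mu},\qquad \mathbf w^{t+1}=\mathbf w^t-\frac\eta Q\sum_{p\in\mathcal Q^t}\mathbf U_p\mathbf D^{-1}\mathbf A\boldsymbol\rho_p. \tag{1}$$
The value $\mu=0$ stands for the exact directional derivative. We read a frozen block as one that keeps its value and is not perturbed. We omit the normalization of $\mathbf v_p$ used in [1], and return to both conventions in Section V.

**Pool Methods:** A pool method makes finitely many adaptive, possibly randomized queries and outputs any point $\hat{\mathbf w}$. A query to client $n$ returns $f_n(\mathbf w+\mathbf u)-f_n(\mathbf w)$, where $\mathbf w,\mathbf u\in\mathcal V$ and $\mathbf u$ is supported on the blocks that client $n$ activates. ZorBA is a pool method, as are its variants with other weights, momentum or control variates.

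**Assumption 1.** *Each $\nabla f_n$ is $L$-Lipschitz, and $f(\mathbf 0)-\inf f\le\Delta$.*

**Assumption 2.** *$\|\nabla f_n(\mathbf w)-\nabla f(\mathbf w)\|\le\sigma_G$ for all $n$ and $\mathbf w$.*

**Assumption 3.** *A matrix $\mathbf H\succeq\mathbf 0$ with $\|\mathbf H\|\le L$ and $\operatorname{tr}\mathbf H\le\kappa L$ is fixed before the pool is drawn. For all $\mathbf w$ and $\mathbf x$,*
$$f(\mathbf w+\mathbf x)\le f(\mathbf w)+\langle\nabla f(\mathbf w),\mathbf x\rangle+\tfrac12\mathbf x^\top\mathbf H\mathbf x .$$

Assumption 3 is a global form of Condition 1 in [1]. Raising the top eigenvalue of $\mathbf H$ to $L$ gives that condition with effective rank at most $\kappa+1$.

Let $\mathcal F(\mathbf H)$ be the set of instances satisfying Assumptions 1–3. For a given pool, define
$$\mathcal R(\mathbf H)=\inf_{\text{pool methods}}\ \sup_{\mathcal F(\mathbf H)}\ \mathbb E\|\nabla f(\hat{\mathbf w})\|^2 .$$
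The output $\hat{\mathbf w}=\mathbf 0$ shows that $\mathcal R(\mathbf H)\le2L\Delta$.

## III. The Minimax Error Floor

We use three standard Gaussian estimates.

- **(G1)** For $a\ge b$, the singular values of an $a\times b$ Gaussian matrix lie within $\sqrt a\pm(\sqrt b+t)$ with probability at least $1-2e^{-t^2/2}$. A standard Gaussian vector in $\mathbb R^a$ has norm at most $\sqrt a+t$ with probability at least $1-e^{-t^2/2}$ [14].
- **(G2)** Take $P$ samples from $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ with $\|\boldsymbol\Sigma\|\le1$. If $t\ge1$ and $\operatorname{tr}\boldsymbol\Sigma+t\le P$, their second-moment matrix is within $O(\sqrt{(\operatorname{tr}\boldsymbol\Sigma+t)/P})$ of $\boldsymbol\Sigma$ in operator norm, with probability at least $1-e^{-t}$ [15].
- **(G3)** For a standard Gaussian $\mathbf v$ and $\boldsymbol\Sigma\succeq\mathbf 0$, we have $\mathbf v^\top\boldsymbol\Sigma\mathbf v\le2\operatorname{tr}\boldsymbol\Sigma+3t\|\boldsymbol\Sigma\|$ with probability at least $1-e^{-t}$. Also, $\Pr(\chi^2_j\le(1-\epsilon)j)\le e^{-\epsilon^2j/4}$ [16].

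At a point $\mathbf w$, write
$$\mathbf g=\nabla f(\mathbf w),\qquad E=f(\mathbf w)-\inf f,\qquad \mathbf z_p=\mathbf U_p^\top\mathbf g,\qquad \mathbf Z=\frac1P\sum_p\mathbf z_p\mathbf z_p^\top .$$
The next lemma holds uniformly in $\mathbf w$, so it applies to iterates that depend on the pool.

**Lemma 1.** *For each $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Let $P\ge C$ and $\lambda=C\kappa L/P$. With probability at least $1-e^{-P/C}$, for all instances in $\mathcal F(\mathbf H)$ and all $\mathbf w,m,m'$,*
$$\big|Z_{m,m'}-\mathbb 1_{m=m'}\|\mathbf g_m\|^2\big|\le\epsilon\,(\|\mathbf g\|^2+2\lambda E).$$
*If $P\ge Cd$, we may take $\lambda=0$.*

*Proof.* Minimizing the bound in Assumption 3 along a line gives $\langle\mathbf g,\mathbf x\rangle^2\le2E\,\mathbf x^\top\mathbf H\mathbf x$ for all $\mathbf x$. Hence $\mathbf g$ lies in the range of $\mathbf H$, and $\mathbf g^\top\mathbf H^+\mathbf g\le2E$.

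Put $\boldsymbol\Sigma=\mathbf H(\mathbf H+\lambda\mathbf I)^{-1}$, or $\boldsymbol\Sigma=\mathbf I$ in the case $P\ge Cd$. Then $\|\boldsymbol\Sigma\|\le1$ and $\operatorname{tr}\boldsymbol\Sigma\le P/C$. Moreover, $\mathbf g=\boldsymbol\Sigma^{1/2}\mathbf x$ for some $\mathbf x$ with $\|\mathbf x\|^2\le\|\mathbf g\|^2+2\lambda E$.

Let $\boldsymbol\Pi_m$ project onto block $m$. The stacked vector $(\boldsymbol\Sigma^{1/2}\boldsymbol\Pi_m\mathbf v_p)_m$ has a block-diagonal covariance, with norm at most one and trace $\operatorname{tr}\boldsymbol\Sigma$. By (G2) with $t=P/C$, its empirical covariance has error at most $\epsilon$. Evaluating the $(m,m')$ block of the error at $(\mathbf x,\mathbf x)$ proves the claim. ∎

We now define the quantity that replaces $\Lambda$. Call $\boldsymbol\delta\in\mathbb R^{M\times N}$ *hidden* if each row $m$ sums to zero and takes a constant value $b_m$ on $\mathcal S_m$. The clients that activate a block then all deviate from the mean in the same way. Let
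$$\Gamma(\mathbf A)=\max\Big\{\sum_mb_m^2:\ \boldsymbol\delta\text{ hidden},\ \sum_m\delta_{m,n}^2\le1\text{ for all }n\Big\}.$$

**Lemma 2.** (Optimal weights) *There are weights $\omega_{m,n}$, $n\in\mathcal S_m$, with $\sum_n\omega_{m,n}=1$ and the following property. If vectors $\mathbf e_{m,n}$ satisfy $\sum_{n=1}^N\mathbf e_{m,n}=\mathbf 0$ for all $m$ and $\sum_m\|\mathbf e_{m,n}\|^2\le1$ for all $n$, then*
$$\sum_m\Big\|\sum_{n\in\mathcal S_m}\omega_{m,n}\mathbf e_{m,n}\Big\|^2\le\Gamma(\mathbf A).$$

*Proof.* Consider the pairs $(s,\mathbf l)$ such that $s=\sum_mb_m^2$ and $l_n\ge\sum_m\delta_{m,n}^2$ for some hidden $\boldsymbol\delta$. They form a convex cone. Indeed, from two hidden arrays form the array with rows
$$(b_m\boldsymbol\delta_m+b_m'\boldsymbol\delta_m')\big/\sqrt{b_m^2+b_m'^2},$$
using a zero row when the denominator vanishes. The values $s$ add. By Cauchy–Schwarz, each squared entry is at most $\delta_{m,n}^2+\delta_{m,n}'^2$.

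The number $\Gamma$ is the maximum of $s$ on this cone subject to $\mathbf l\le\mathbf 1$, and the origin is strictly feasible. Lagrange duality gives $\mathbf y\ge\mathbf 0$ with $s+\langle\mathbf y,\mathbf 1-\mathbf l\rangle\le\Gamma$ on the cone. Thus $\sum_ny_n\le\Gamma$ and, by scaling, $s\le\langle\mathbf y,\mathbf l\rangle$. For an array with a single nonzero row, this reads
$$b^2\le\sum_ny_nx_n^2\quad\text{whenever }\sum_nx_n=0\text{ and }x_n=b\text{ on }\mathcal S_m. \tag{2}$$

By Hahn–Banach, the functional $\mathbf x\mapsto b$ extends to all zero-sum vectors with the same bound. Fix $n_0\in\mathcal S_m$. The extension minus $x_{n_0}$ vanishes whenever all the differences $x_n-x_{n_0}$, $n\in\mathcal S_m$, vanish. It is therefore a linear combination of these differences. So the extension equals $\sum_{n\in\mathcal S_m}\omega_{m,n}x_n$, with weights that sum to one.

Applying the bound to each coordinate and summing gives at most $\sum_{m,n}y_n\|\mathbf e_{m,n}\|^2\le\Gamma$. ∎

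Let $\tau(\mathbf A)=\min\{\sum_ny_n:\mathbf y\ge\mathbf 0,\ \mathbf A\mathbf y\ge\mathbf 1\}$. This is the fractional number of clients needed to cover all blocks.

**Proposition 1.** *We have $\tau(\mathbf A)-1\le\Gamma(\mathbf A)\le\tau(\mathbf A)$, and $\Gamma(\mathbf A)=0$ if and only if activation is full. If each client activates at most $j$ blocks, then $\Gamma(\mathbf A)\ge M/j-1$, with equality when every popularity is $Nj/M$.*

*Proof.* For a feasible $\boldsymbol\delta$ and a cover $\mathbf y$, we have $\sum_mb_m^2\le\sum_{m,n}a_{m,n}y_nb_m^2\le\sum_ny_n$. This is the upper bound.

For the lower bound, take $\mathbf y$ from (2) and increase it by an arbitrarily small amount to make it positive. Let $\boldsymbol\pi$ be the probability vector proportional to $1/y_n$. For $\mathcal S=\mathcal S_m$ with $c_m<N$, apply (2) with $b=1$ and $x_n=-c_m\pi_n/\pi(\mathcal S^c)$ outside $\mathcal S$. This gives
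$$1\le y(\mathcal S)+\frac{c_m^2}{\sum_{n\notin\mathcal S}1/y_n}\le\frac{y(\mathcal S)}{1-\pi(\mathcal S)},$$
where we used $c_m^2\le y(\mathcal S)\sum_{n\in\mathcal S}1/y_n$. Hence $y(\mathcal S)+\pi(\mathcal S)\ge1$, which also holds when $c_m=N$. So $\mathbf y+\boldsymbol\pi$ is a cover, and $\tau\le\Gamma+1$.

A hidden array with $b_m\ne0$ exists exactly when $c_m<N$, which settles when $\Gamma$ vanishes. With at most $j$ blocks per client, $\tau\ge M/j$. Finally, if all popularities equal $c<N$, each hidden row has $\sum_n\delta_{m,n}^2\ge b_m^2cN/(N-c)$. Summing over the rows gives $\Gamma\le N/c-1$. ∎

**Theorem 1.** (Minimax floor) *For each $\epsilon\in(0,1)$ there is $C=C(\epsilon,M)$ such that the following holds when $P\ge C$ and $\nu\ge C$. Each bound holds with probability at least $1-Ce^{-P/C}$ over the pool.*

*(a) There is a rank-one $\mathbf H$, chosen without the pool, for which*
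$$\mathcal R(\mathbf H)\ge\min\{2L\Delta,\ (1-\epsilon)\,\Gamma(\mathbf A)\,\nu\,\sigma_G^2\}.$$

*(b) For every $\mathbf H$ as in Assumption 3,*
$$\mathcal R(\mathbf H)\le(1+\epsilon)\,\Gamma(\mathbf A)\,\nu\,\sigma_G^2+C\kappa L\Delta/P .$$

*Proof.* (a) We may assume $\Gamma>0$. Let $\boldsymbol\delta$ attain $\Gamma$, and let $G^2$ be the claimed bound. Fix a unit vector $\mathbf u_m$ in each block. Put $\mathbf u=(b_m\mathbf u_m)_m/\sqrt\Gamma$, which is a unit vector, and $\mathbf H=L\mathbf u\mathbf u^\top$.

Let $\hat{\mathbf u}_m$ be the projection of $\mathbf u_m$ onto the range of $\mathbf V_m$. By (G1),
$$\|\hat{\mathbf u}_m\|^2\le\frac{\|\mathbf V_m^\top\mathbf u_m\|^2}{\sigma_{\min}(\mathbf V_m)^2}\le\frac1{(1-\epsilon)\nu}\quad\text{for all }m .$$
Define two instances by
$$f^\pm(\mathbf w)=\frac L2\langle\mathbf u,\mathbf w\rangle^2\pm G\langle\mathbf u,\mathbf w\rangle,\qquad f_n^\pm=f^\pm\mp\frac G{\sqrt\Gamma}\sum_m\delta_{m,n}\langle\hat{\mathbf u}_m,\mathbf w_m\rangle .$$
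The local losses average to $f^\pm$. The initial gap is $G^2/(2L)\le\Delta$, and the squared dissimilarity is at most $G^2/((1-\epsilon)\Gamma\nu)\le\sigma_G^2$. Both instances therefore lie in $\mathcal F(\mathbf H)$.

On $\mathcal V$ we have $\langle\hat{\mathbf u}_m,\mathbf w_m\rangle=\langle\mathbf u_m,\mathbf w_m\rangle$, so
$$f_n^\pm(\mathbf w)=\frac L2\langle\mathbf u,\mathbf w\rangle^2\pm\frac G{\sqrt\Gamma}\sum_m(b_m-\delta_{m,n})\langle\mathbf u_m,\mathbf w_m\rangle .$$
Only the frozen blocks of client $n$ contribute to the sum, so it cancels in every query. The output thus has the same distribution on both instances. Since $\|\nabla f^+\|^2+\|\nabla f^-\|^2\ge2G^2$ everywhere, one instance has error at least $G^2$.

(b) Let $\mathbf S=\operatorname{blkdiag}(\mathbf V_m)/\sqrt P$, $\tilde f_n(\boldsymbol\alpha)=f_n(\mathbf S\boldsymbol\alpha)$ and $\tilde f(\boldsymbol\alpha)=f(\mathbf S\boldsymbol\alpha)$. By (G1), $\|\mathbf S\|^2\le(1+\epsilon)\nu$. The $\tilde f_n$ therefore have squared dissimilarity at most $(1+\epsilon)\nu\sigma_G^2$.

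By perturbing one activated block at a time, client $n\in\mathcal S_m$ can supply $\nabla_m\tilde f_n$ to any accuracy. Combining these with the weights of Lemma 2 estimates $\nabla\tilde f$ with squared error at most
$$\beta^2=(1+\epsilon)\Gamma\nu\sigma_G^2+\kappa L\Delta/P .$$

Run gradient descent with this estimate. Choose $\eta\le1/(L\|\mathbf S\|^2)$ and $T$ so that $\eta T=2\Delta/(\epsilon\beta^2)$. Smoothness gives
$$\tilde f(\boldsymbol\alpha^{t+1})\le\tilde f(\boldsymbol\alpha^t)-\tfrac\eta2\|\nabla\tilde f(\boldsymbol\alpha^t)\|^2+\tfrac\eta2\beta^2 .$$
Hence $E\le(1+1/\epsilon)\Delta$ at every iterate, and a uniformly random iterate has $\mathbb E\|\nabla\tilde f\|^2\le(1+\epsilon)\beta^2$.

Since $\|\nabla\tilde f\|^2=\operatorname{tr}\mathbf Z$, Lemma 1 with accuracy $\epsilon/M$ gives $(1-\epsilon)\|\nabla f\|^2\le\|\nabla\tilde f\|^2+2\epsilon\lambda E$. Rescaling $\epsilon$ completes the proof. ∎

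The leading constant is thus exact whenever $\kappa L\Delta/P\ll\Gamma\nu\sigma_G^2\le2L\Delta$. Two consequences follow.

**Observation 1.** *For a fixed matrix other than full activation, a worst-case floor of order $\sigma_G^2$ requires $P=\Omega(d)$, unless $L\Delta$ is itself of that order.*

**Observation 2.** *The objective $\Lambda$ does not capture the floor. Spread $N$ single-block clients evenly, so that $N\Lambda=M^2$ and $\Gamma=M-1$. Letting one client activate every block makes $\Gamma\le1$, while $N\Lambda$ still tends to $M^2$ as $N\to\infty$.*

## IV. Theoretical Analysis of ZorBA with a Finite Pool

A client perturbs all its blocks with the same seed, so the blocks interact through $\mathbf K=\mathbf D^{-1}\mathbf A\mathbf A^\top$. With fresh seeds and $\mu=0$, the off-diagonal entries do not affect the mean update. With a pool they do.

We compare ZorBA with a *balanced rule*. Client $n$ perturbs along $\mathbf U_p\mathbf D^{-1/2}\mathbf a_n$, and the server replaces $\mathbf D^{-1}$ by $\mathbf D^{-1/2}$ in (1). This rule uses the same blocks and sends the same number of scalars. Its interaction matrix $\tilde{\mathbf K}=\mathbf D^{-1/2}\mathbf A\mathbf A^\top\mathbf D^{-1/2}$ is positive semidefinite and similar to $\mathbf K$. Both matrices have unit diagonal and entries in $[0,1]$.

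**Theorem 2.** (Convergence with a pool) *There is $C=C(M)$ such that, for $P\ge C$, the following holds with probability at least $1-C/P$. Take any instance in $\mathcal F(\mathbf H)$, any $T$, $Q$ and $\mu\ge0$, and any $\eta\le1/(CL(\kappa+\log P))$. Put*
$$x=\frac{\eta\kappa LT}P,\qquad \Xi=\Big(1+\frac dP\Big)\sigma_G^2+\mu^2L^2(d+P)^2 .$$
*Then*
$$\operatorname{avg}\|\nabla f(\mathbf w^t)\|^2\le C\Big(\frac\Delta{\eta T}+\Xi\Big)\times\begin{cases}e^{Cx}&\text{for ZorBA},\\ 1+x&\text{for the balanced rule}.\end{cases}$$
*If $P\ge Cd$, both bounds hold with $x$ replaced by zero.*

The proof is in the Appendix. Under full activation, ZorBA coincides with the balanced rule for a single client holding $f$. Neither $\sigma_G$ nor the exponential then appears.

The local losses in Theorem 1(a) depend on the pool. For ZorBA this dependence is unnecessary. Its iterates lie in $\mathcal V$, so a pull toward the initial model is automatically aligned with the pool.

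**Theorem 3.** (Floor on pool-independent losses) *Suppose that $c_m<N$ for some block $m$. Put $\theta=\min\{1,(N-c_m)/c_m\}$, assume $\nu\ge100/\theta$, and let*
$$G^2=\min\{L\Delta,\ \theta^2\nu\sigma_G^2/4\}.$$
*There is an instance with rank-one $\mathbf H$, independent of the pool, with the following property. With probability at least $1-3e^{-P/32}$, ZorBA satisfies*
$$\operatorname{avg}\|\nabla f(\mathbf w^t)\|^2\ge G^2/4$$
*for all $T$, all $\eta\le Q/(24LP)$ and all $0\le\mu\le G/(2Ld_0)$.*

The proof is in the Appendix.

We turn to the exponential factor. Call $\mathbf A$ *skewed* if its column space is not invariant under $\mathbf D$. For example, let two clients activate blocks $\{1,2\}$ and $\{2,3\}$. Up to relabeling, this is the only way for two clients with two blocks each to cover three blocks. It is skewed, because $\mathbf D\mathbf a_1=(1,2,0)^\top$ is outside the column space.

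**Lemma 3.** *Let $\mathbf A$ be skewed, with rank $r$. There are $\vartheta\in(r-1,r)$ and $\gamma_0>0$, depending only on $\mathbf A$, with the following property. Let $k=\lfloor\vartheta P\rfloor$, let $\mathbf X_1,\dots,\mathbf X_P$ be independent $k\times M$ Gaussian matrices, and put*
$$\mathbf B=\frac1k\sum_p\mathbf X_p\mathbf K\mathbf X_p^\top,\qquad \tilde{\mathbf B}=\frac1k\sum_p\mathbf X_p\tilde{\mathbf K}\mathbf X_p^\top .$$
*With probability tending to one as $P\to\infty$, we have $\tilde{\mathbf B}\succeq\gamma_0\mathbf I$, while at least $\gamma_0k$ eigenvalues of $\mathbf B$ have real part below $-\gamma_0$.*

*Sketch of proof.* The two matrices have the same limiting moments. If almost all eigenvalues of $\mathbf B$ lay in or near the right half-plane, this would prevent $|\det\mathbf B|$ from being much larger than $\det\tilde{\mathbf B}$. However, $|\det\mathbf B|$ is bounded below through the singular values of $\mathbf K$, while $\det\tilde{\mathbf B}$ is bounded above through its eigenvalues. Skewness separates the two bounds exponentially. The full proof is in the Appendix.

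Let $\mathbf J\mathbf w\in\mathbb R^k$ be the sum, over the blocks, of their first $k$ coordinates. Give every client the convex loss
$$f(\mathbf w)=\frac{\ell}{2M}\|\mathbf J\mathbf w+\mathbf y^1\|^2,\qquad \ell=\frac{\kappa L}k. \tag{3}$$
Here $\mathbf y^1$ is uniform on the sphere where $f(\mathbf 0)=\Delta$, and it is independent of the pool. Since $\mathbf J\mathbf J^\top=M\mathbf I$, the Hessian has $k$ nonzero eigenvalues, all equal to $\ell$. For $\kappa\le k$, Assumptions 1–3 hold with $\sigma_G=0$.

**Theorem 4.** (Instability of normalization by popularity) *Let $\mathbf A$ be skewed, and let $1\le\kappa\le k=\lfloor\vartheta P\rfloor\le d_0$. There is $\gamma=\gamma(\mathbf A)>0$ such that the following holds on the loss (3), with probability over the pool tending to one as $P\to\infty$.*

*(a) For all $\eta>0$, $\mu\ge0$, $Q$ and $t\ge0$, ZorBA satisfies*
$$\mathbb E\|\nabla f(\mathbf w^{t+1})\|^2\ge\gamma\,\frac{\kappa L\Delta}P\Big(1+\gamma\,\frac{\eta\kappa L}P\Big)^{2t}.$$

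*(b) For $\mu=0$ and the step sizes of Theorem 2, the balanced rule satisfies*
$$\mathbb Ef(\mathbf w^{t+1})\le(1-\gamma\eta\kappa L/P)^t\Delta .$$

*The expectations are over $\mathbf y^1$ and the sampled subsets.*

*Proof.* Put $\mathbf y^t=\mathbf J\mathbf w^t+\mathbf y^1$ and $\mathbf X_p=\mathbf J\mathbf U_p$. The $\mathbf X_p$ are as in Lemma 3. We have $\mathbf z_p=\frac\ell M\mathbf X_p^\top\mathbf y^t$ and $\|\nabla f\|^2=2\ell f$.

(a) The finite-difference remainder of a quadratic does not depend on $\mathbf w$. Hence (1) gives
$$\mathbb E[\mathbf y^{t+1}\mid\mathbf y^1]=\boldsymbol\Psi^t\mathbf y^1+\mathbf q_t,\qquad \boldsymbol\Psi=\mathbf I-\frac{\eta\kappa L}{MP}\mathbf B,$$
where $\mathbf q_t$ does not depend on $\mathbf y^1$. By Jensen's inequality and the isotropy of $\mathbf y^1$,
$$\mathbb Ef(\mathbf w^{t+1})\ge\frac\Delta k\|\boldsymbol\Psi^t\|_F^2\ge\gamma_0\Delta\Big(1+\gamma_0\frac{\eta\kappa L}{MP}\Big)^{2t}.$$
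The last step uses Lemma 3 and Schur's inequality, by which the squared Frobenius norm is at least the sum of the squared moduli of the eigenvalues. Multiplying by $2\ell\ge2\kappa L/(rP)$ proves (a).

(b) By Lemma 3,
$$\langle\tilde{\mathbf K},\mathbf Z\rangle=\frac{\ell^2k}{M^2P}(\mathbf y^t)^\top\tilde{\mathbf B}\mathbf y^t\ge\frac{2\gamma_0\kappa L}{MP}f(\mathbf w^t).$$
Insert this in inequality (5) of the Appendix, with $\Xi=0$. ∎

When $\gamma\eta\kappa L/P\le1$, summing (a) gives
$$\operatorname{avg}\|\nabla f(\mathbf w^t)\|^2\ge\frac{\Delta}{3\eta T}\,(e^{\gamma x}-1).$$
For skewed matrices and $x\ge1$, this matches Theorem 2 up to constants in the exponent and the prefactor.

**Remark 1.** *The instability does not come from data heterogeneity, from finite differences, or from a pool too small to contain a minimizer. The first two are absent when $\mu=0$, and part (b) excludes the third. It does depend on $\mathbf A$. A skewed matrix has unequal popularities and rank below $M$. If $\mathbf K+\mathbf K^\top\succeq\mathbf 0$, then $\mathbf B$ has no eigenvalue with negative real part. We do not settle the remaining matrices.*

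## V. Case Study

We evaluate the bounds at the parameters of [1], namely $N=50$, $Q=10$ and $P=4096$. A block of OPT-1.3B has $d_0\approx5\times10^7$ parameters, so $\nu>12000$. Let each client activate half of the blocks, with every popularity equal to $25$. Then $\theta=\Gamma=1$ and $N\Lambda=4$.

Theorem 2 of [1] allows step sizes up to about $1/(15000L)$. Without mini-batch noise, its bound is at most $4N\Lambda\sigma_G^2=16\sigma_G^2$ in the limit $T\to\infty$, $\mu\to0$.

Our Theorem 3 covers step sizes up to about $1/(9830L)$, which includes that whole range. For $L\Delta\ge\nu\sigma_G^2/4$, it gives an error above $750\sigma_G^2$ for every $T$. The dimension-free bound of [1] therefore does not hold for the algorithm with a pool.

This conclusion does not depend on the two conventions in Section II. The instance involves one block, so the treatment of frozen blocks is irrelevant. The proof uses the pool only through (6) below. At these parameters, (6) also holds with overwhelming probability when each $\mathbf v_p$ is normalized to length $\sqrt d$. Normalizing to unit length only reduces the effective $\eta$ and $\mu$.

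## VI. Conclusion

We determined the minimax heterogeneity floor for a fixed activation matrix and a finite seed pool, over losses that may depend on the pool. For $1\ll P\ll d/M$, its leading term is $\Gamma(\mathbf A)\sigma_G^2d/(MP)$. We also bounded the error of ZorBA with a pool, and showed that neither of the two new factors can be removed in general.

For a fixed matrix other than full activation, a pool of order $d$ is necessary and sufficient for a worst-case floor of order $\sigma_G^2$ at every initial gap. Our lower bounds do not cover fresh seeds or activation matrices that change over time.

## References

[1] C. Meng, M. Tang, and V. W. S. Wong, "ZorBA: Zeroth-order federated fine-tuning of LLMs with heterogeneous block activation," arXiv:2603.04436, 2026.

[2] S. Malladi et al., "Fine-tuning language models with just forward passes," *NeurIPS*, 2023.

[3] Z. Li, B. Ying, Z. Liu, C. Dong, and H. Yang, "Achieving dimension-free communication in federated learning via zeroth-order optimization," arXiv:2405.15861.

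[4] Z. Qin et al., "Federated full-parameter tuning of billion-sized language models with communication cost under 18 kilobytes," *ICML*, 2024.

[5] W. Yin, Y. Yao, F. Dressler, D. Wang, and Y. Tao, "Efficient exact unlearning for federated zeroth-order optimization," arXiv:2610.35211, 2026.

[6] H. Zhou, T. Lan, G. Venkataramani, and W. Ding, "Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction," *NeurIPS*, 2023.

[7] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," *ICLR*, 2022.

[8] A. A. Melkman and C. A. Micchelli, "Optimal estimation of linear operators in Hilbert spaces from inaccurate data," *SIAM J. Numer. Anal.*, 1979.

[9] Y. Dong, P. C. Hansen, M. E. Hochstenbach, and N. A. B. Riis, "Fixing nonconvergence of algebraic iterative reconstruction with an unmatched backprojector," *SIAM J. Sci. Comput.*, 2019.

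[10] G. Akemann, S.-S. Byun, and N.-G. Kang, "A non-Hermitian generalisation of the Marchenko–Pastur distribution: From the circular law to multi-criticality," arXiv:2004.07626.

[11] S.-S. Byun and K. Noda, "Real eigenvalues of asymmetric Wishart matrices: Expected number, global density and integrable structure," arXiv:2503.14942.

[12] Vinayak and L. Benet, "Spectral domain of large nonsymmetric correlated Wishart matrices," arXiv:1403.7250.

[13] T. Tao and V. Vu, "On random ±1 matrices: Singularity and determinant," *Random Struct. Algorithms*, 2006.

[14] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[15] V. Koltchinskii and K. Lounici, "Concentration inequalities and moment bounds for sample covariance operators," *Bernoulli*, 2017.

[16] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.

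[17] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, 2001.

[18] B. Collins and P. Śniady, "Integration with respect to the Haar measure on unitary, orthogonal and symplectic group," *Commun. Math. Phys.*, 2006.

## Appendix

### Proof of Theorem 2

We work on the intersection of three events, which has probability at least $1-C/P$.

First, Lemma 1 holds with $\epsilon=1/(4M^2)$. Thus
$$\min\{\langle\mathbf K,\mathbf Z\rangle,\langle\tilde{\mathbf K},\mathbf Z\rangle\}\ge\tfrac34\|\mathbf g\|^2-\tfrac\lambda2E,\qquad \operatorname{tr}\mathbf Z\le\tfrac54\|\mathbf g\|^2+\tfrac\lambda2E. \tag{4}$$

Second, $\mathbf V=[\mathbf v_1,\dots,\mathbf v_P]$ satisfies $\|\mathbf V\|^2\le(\sqrt d+2\sqrt P)^2\le5(d+P)$, by (G1).

Third, $h:=\max_p\|\mathbf U_p^\top\mathbf H\mathbf U_p\|\le2\kappa L+6L\log P$. Indeed, each norm is at most the corresponding trace. That trace is the quadratic form of $\mathbf v_p$ in the block-diagonal part of $\mathbf H$, so (G3) and a union bound apply. The step size condition then gives $\eta hM^2\le1/10$.

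Both rules take the step $-\frac\eta Q\sum_{p\in\mathcal Q^t}\mathbf U_p\boldsymbol\beta_p$ for some $\boldsymbol\beta_p\in\mathbb R^M$. Let $E_t$ be the value of $E$ at $\mathbf w^t$, and let $\mathbb E_t$ condition on $\mathbf w^t$. Assumption 3 and the convexity of the quadratic form give
$$\mathbb E_tE_{t+1}\le E_t-\frac\eta P\sum_p\mathbf z_p^\top\boldsymbol\beta_p+\frac{\eta^2h}{2P}\sum_p\|\boldsymbol\beta_p\|^2 .$$

*ZorBA.* Write $\boldsymbol\rho_p=\mathbf A^\top\mathbf z_p+\mathbf e_p$. The entry $e_{p,n}$ is the inner product of $\mathbf v_p$ with the activated part of $\nabla f_n-\nabla f$, plus a remainder of size at most $\mu L\|\mathbf V\|^2/2$. Hence
$$\frac1P\sum_pe_{p,n}^2\le\frac{2\|\mathbf V\|^2\sigma_G^2}P+\frac{\mu^2L^2\|\mathbf V\|^4}2\le13\,\Xi .$$
We have $\boldsymbol\beta_p=\mathbf K\mathbf z_p+\bar{\mathbf e}_p$, where $\bar{\mathbf e}_p=\mathbf D^{-1}\mathbf A\mathbf e_p$. Each entry of $\bar{\mathbf e}_p$ is an average of entries of $\mathbf e_p$, so $\frac1P\sum_p\|\bar{\mathbf e}_p\|^2\le13M\Xi$.

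By Young's inequality and $\|\mathbf K\|\le M$,
$$-\mathbf z_p^\top\bar{\mathbf e}_p\le\tfrac1{10}\|\mathbf z_p\|^2+\tfrac52\|\bar{\mathbf e}_p\|^2,\qquad \tfrac{\eta h}2\|\boldsymbol\beta_p\|^2\le\tfrac1{10}\big(\|\mathbf z_p\|^2+\|\bar{\mathbf e}_p\|^2\big).$$
Together with (4), this yields
$$\mathbb E_tE_{t+1}\le(1+\eta\lambda)E_t-\tfrac\eta2\|\mathbf g\|^2+34M\eta\Xi .$$
Multiplying by $(1+\eta\lambda)^{-t}$ and summing gives
$$\operatorname{avg}\|\mathbf g\|^2\le e^{\eta\lambda T}\Big(\frac{2\Delta}{\eta T}+68M\Xi\Big).$$

*Balanced rule.* Let $\mathbf W=\mathbf D^{-1/2}\mathbf A$, so that $\|\mathbf W\|^2\le\operatorname{tr}\tilde{\mathbf K}=M$. Now $\boldsymbol\rho_p=\mathbf W^\top\mathbf z_p+\mathbf e_p$ and $\boldsymbol\beta_p=\mathbf W\boldsymbol\rho_p$.

The bound on $\frac1P\sum_pe_{p,n}^2$ gains a factor $\max_ma_{m,n}/c_m$. These factors sum over $n$ to at most $M$. Moreover,
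$$\mathbf z_p^\top\boldsymbol\beta_p\ge\tfrac34\|\mathbf W^\top\mathbf z_p\|^2-\|\mathbf e_p\|^2,\qquad \tfrac{\eta h}2\|\boldsymbol\beta_p\|^2\le\tfrac1{10}\big(\|\mathbf W^\top\mathbf z_p\|^2+\|\mathbf e_p\|^2\big).$$
Therefore
$$\mathbb E_tE_{t+1}\le E_t-\tfrac\eta2\langle\tilde{\mathbf K},\mathbf Z\rangle+15M\eta\Xi. \tag{5}$$

Put $\bar E=\Delta+15M\eta T\Xi$. Since $\langle\tilde{\mathbf K},\mathbf Z\rangle\ge0$, we get $\mathbb EE_t\le\bar E$ and $\operatorname{avg}\langle\tilde{\mathbf K},\mathbf Z\rangle\le2\bar E/(\eta T)$. By (4),
$$\operatorname{avg}\|\mathbf g\|^2\le\frac43\bar E\Big(\frac2{\eta T}+\frac\lambda2\Big).$$
Substituting the value of $\lambda$ from Lemma 1 proves both bounds. ∎

### Proof of Theorem 3

The losses depend only on $\mathbf x=\mathbf w_m$. Fix a unit vector $\mathbf u\in\mathbb R^{d_0}$ and write $y=\langle\mathbf u,\mathbf x\rangle$. Set
$$\ell=\frac{G^2}{2\Delta},\qquad a=\frac{2G}{\sqrt\nu},\qquad s=\frac\Delta{4a},\qquad f=Gy+\frac\ell2y^2,\qquad \psi=\sqrt{s^2+\|\mathbf x\|^2}.$$
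Clients in $\mathcal S_m$ hold $f+a\psi$, and the others hold $f-\frac{c_m}{N-c_m}a\psi$.

These losses average to $f$, whose initial gap is $\Delta$. The function $\psi$ is $1$-Lipschitz and $(1/s)$-smooth. So the dissimilarity is at most $a/\theta\le\sigma_G$, and the smoothness constant is at most
$$\ell+\frac a{\theta s}\le\frac L2+\frac{16L}{\theta\nu}\le L .$$
Assumption 3 holds with $\mathbf H=L\mathbf u\mathbf u^\top$.

Apply (G1) with $t=\sqrt P/4$, and recall that $\nu\ge100$. With the stated probability,
$$\tfrac78\sqrt{d_0}\le\sigma_{\min}(\mathbf V_m)\le\|\mathbf V_m\|\le\tfrac98\sqrt{d_0},\qquad \|\mathbf V_m^\top\mathbf u\|\le\tfrac54\sqrt P. \tag{6}$$

All clients in $\mathcal S_m$ report the same scalar for a given seed. Collect these scalars over the whole pool in
$$\boldsymbol\rho=\mathbf V_m^\top\nabla(f+a\psi)+\mathbf r\in\mathbb R^P .$$
Here $|r_p|\le\mu L\|\mathbf V_m\|^2/2\le G/2$.

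We have $\mathbf x^t=\mathbf V_m\boldsymbol\alpha^t$, where $\boldsymbol\alpha^1=\mathbf 0$ and each sampled coordinate $\alpha_p$ decreases by $\eta\rho_p/Q$. Thus
$$\mathbb E_t\|\boldsymbol\alpha^{t+1}\|^2=\|\boldsymbol\alpha^t\|^2-\frac{2\eta}P\langle\boldsymbol\alpha^t,\boldsymbol\rho\rangle+\frac{\eta^2}{QP}\|\boldsymbol\rho\|^2 .$$
Summing over $t$ gives
$$\operatorname{avg}\langle\boldsymbol\alpha,\boldsymbol\rho\rangle\le\frac\eta{2Q}\operatorname{avg}\|\boldsymbol\rho\|^2. \tag{7}$$

By (6), $a\|\mathbf x\|\ge\frac74G\sqrt P\|\boldsymbol\alpha\|\ge|Gy|+|\langle\boldsymbol\alpha,\mathbf r\rangle|$. Since $\|\mathbf x\|^2/\psi\ge\|\mathbf x\|-s$,
$$\langle\boldsymbol\alpha,\boldsymbol\rho\rangle=\ell y^2+Gy+\frac{a\|\mathbf x\|^2}\psi+\langle\boldsymbol\alpha,\mathbf r\rangle\ge\ell y^2-\frac\Delta4 .$$
Also by (6), $\|\boldsymbol\rho\|\le\sqrt P\big(\frac54\|\nabla f\|+\frac{11}4G\big)$.

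Suppose that $\operatorname{avg}\|\nabla f\|^2<G^2/4$. Minkowski's inequality gives $\operatorname{avg}\|\boldsymbol\rho\|^2\le12PG^2$. The right side of (7) is then at most $G^2/(4L)\le\Delta/4$. Hence $\operatorname{avg}\ell y^2\le\Delta/2$, that is, $\operatorname{avg}(\ell y)^2\le G^2/4$.

But $\|\nabla f\|=|G+\ell y|$. Minkowski's inequality now gives $\operatorname{avg}\|\nabla f\|^2\ge G^2/4$, a contradiction. ∎

### Proof of Lemma 3

In this proof, expectations are over the $\mathbf X_p$, and "w.h.p." means with probability tending to one.

*Step 1: choice of $\vartheta$.* Let $\lambda_1\ge\dots\ge\lambda_r>0$ be the nonzero eigenvalues of $\mathbf K$, and $\sigma_1\ge\dots\ge\sigma_r$ its nonzero singular values.

The range of $\mathbf K$ is $\mathbf D^{-1}\operatorname{col}(\mathbf A)$, and the range of $\mathbf K^\top$ is $\operatorname{col}(\mathbf A)$. These differ because $\mathbf A$ is skewed. Write $\mathbf K=\mathbf O_1\mathbf C\mathbf O_2^\top$, where $\mathbf O_1$ and $\mathbf O_2$ are orthonormal bases of the two ranges. Then
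$$\prod_i\lambda_i=|\det\mathbf C|\,|\det(\mathbf O_2^\top\mathbf O_1)|<|\det\mathbf C|=\prod_i\sigma_i .$$

For $\vartheta\in(r-1,r)$, put $\xi=1/(r-\vartheta)$ and
$$S=\sum_{i\le r}\log\sigma_i-(r-\vartheta)\log\sigma_r,\qquad \Phi=\sum_{i\le r}\log(1+\xi\lambda_i)-\vartheta\log\xi .$$
As $\vartheta\uparrow r$, the difference $S-\Phi$ tends to $\log\prod_i(\sigma_i/\lambda_i)>0$. Fix $\vartheta$ with $S>\Phi$, and let $\epsilon=(S-\Phi)/(4\vartheta)$.

*Step 2: the symmetric matrix.* By (G1), w.h.p. $\|\mathbf B\|,\|\tilde{\mathbf B}\|\le R$ for a constant $R>1$.

Diagonalizing $\tilde{\mathbf K}$ shows that $k\tilde{\mathbf B}\succeq\lambda_r\mathbf G\mathbf G^\top$ for a $k\times rP$ Gaussian matrix $\mathbf G$. Since $\vartheta<r$, w.h.p. $\tilde{\mathbf B}\succeq\lambda_0\mathbf I$ for a constant $\lambda_0>0$.

By Cauchy–Binet, $\mathbb E\det(k\tilde{\mathbf B})$ is $k!$ times the $k$-th elementary symmetric function of the eigenvalues of $\mathbf I_P\otimes\tilde{\mathbf K}$. That function is at most $\xi^{-k}\prod_i(1+\xi\lambda_i)^P$. By Markov's inequality, w.h.p.
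$$\det(k\tilde{\mathbf B})\le k!\,e^{P\Phi+o(P)}. \tag{8}$$

*Step 3: all seeds but the last.* We first record a fact. Suppose that $\zeta_j$ stochastically dominates $\chi_j^2$ for each $j\le k$. Then w.h.p. $\prod_j\zeta_j\ge k!\,e^{-o(k)}$, whatever the dependence among the $\zeta_j$.

Indeed, by (G3) and a union bound, w.h.p. $\zeta_j\ge(1-k^{-1/8})j$ for all $j\ge\sqrt k$. Each of the remaining variables is below $k^{-2}$ with probability at most $1/k$.

Let $\mathbf X=[\mathbf X_1,\dots,\mathbf X_{P-1}]$ have rows $\mathbf x_1,\dots,\mathbf x_k$. Put
$$\mathbf K'=\mathbf I_{P-1}\otimes\mathbf K,\qquad \mathbf Y=\mathbf K'\mathbf X^\top,\qquad \mathbf F=\mathbf X\mathbf Y .$$
For large $P$, the matrix $\mathbf Y$ has rank $k$ almost surely. Write $\mathbf Y=\mathbf O\mathbf T$, where $\mathbf O$ has orthonormal columns and $\mathbf T$ is square. Since $\operatorname{adj}\mathbf F=\operatorname{adj}(\mathbf T)\operatorname{adj}(\mathbf X\mathbf O)$,
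$$\|\operatorname{adj}\mathbf F\|\ge\frac{|\det\mathbf T|}{\|\mathbf T\|}\,\|\operatorname{adj}(\mathbf X\mathbf O)\| .$$
We bound the three factors.

First, $\|\mathbf T\|=O(\sqrt P)$ w.h.p. by (G1).

Second, $(\det\mathbf T)^2=\det(\mathbf X\mathbf K'^\top\mathbf K'\mathbf X^\top)$. Keeping only the $k$ largest singular values of $\mathbf K'$ bounds this below by $e^{2PS-O(1)}$ times the squared determinant of a $k\times k$ Gaussian matrix. That squared determinant is a product of $\chi_j^2$ variables, $j\le k$. So w.h.p. $|\det\mathbf T|\ge\sqrt{k!}\,e^{PS-o(P)}$.

Third, $\|\operatorname{adj}(\mathbf X\mathbf O)\|$ is at least the norm of its last column, which is the volume spanned by the first $k-1$ rows of $\mathbf X\mathbf O$. The distance from row $i$ to the span of the earlier rows is the length of the projection of $\mathbf x_i$ onto $\operatorname{col}(\mathbf Y)\cap\{\mathbf x_1,\dots,\mathbf x_{i-1}\}^\perp$. This space contains
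$$\operatorname{span}\{\mathbf K'\mathbf x_j:j\ne i\}\cap\{\mathbf x_1,\dots,\mathbf x_{i-1}\}^\perp ,$$
which is independent of $\mathbf x_i$ and has dimension at least $k-i$. The squared distance therefore dominates $\chi^2_{k-i}$. So w.h.p. the volume is at least $\sqrt{k!}\,e^{-o(P)}$.

Altogether, w.h.p. $\|\operatorname{adj}\mathbf F\|\ge k!\,e^{PS-o(P)}$.

*Step 4: the last seed.* Condition on $\mathbf F$, and write $\mathbf N=\operatorname{adj}\mathbf F$. The determinant
$$\pi(\mathbf X_P)=\det(\mathbf F+\mathbf X_P\mathbf K\mathbf X_P^\top)=\det(k\mathbf B)$$
is a polynomial of degree at most $2M$, because the added matrix has rank at most $M$. Its quadratic part is $\operatorname{tr}(\mathbf N\mathbf X_P\mathbf K\mathbf X_P^\top)$.

By Step 1, $\mathbf K$ is not symmetric. Its entries are nonnegative, so $K_{m,m'}^2\ne K_{m',m}^2$ for some $m\ne m'$. The monomial $(\mathbf X_P)_{i,m}(\mathbf X_P)_{j,m'}$ has coefficient
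$$N_{j,i}K_{m,m'}+N_{i,j}K_{m',m}.$$
Together with the coefficient obtained by exchanging $i$ and $j$, this determines $N_{i,j}$ through a fixed invertible $2\times2$ system. Hence some coefficient of $\pi$ has modulus at least a constant times $\|\mathbf N\|/k$.

There are $k^{O(1)}$ orthonormal Hermite polynomials of degree at most $2M$ in $kM$ variables, and their coefficients are bounded in terms of $M$. Expanding $\pi$ in this basis gives $\|\pi\|_{L^2}\ge k^{-O(1)}\|\mathbf N\|$.

The Carbery–Wright inequality [17] states that a polynomial of degree at most $j$ in standard Gaussian variables satisfies $\Pr(|\pi|\le u\|\pi\|_{L^2})=O(ju^{1/j})$. Taking $u=1/k$ gives $|\det(k\mathbf B)|\ge k!\,e^{PS-o(P)}$ w.h.p. With (8), w.h.p.
$$\tfrac1k\log|\det\mathbf B|\ge\tfrac1k\log\det\tilde{\mathbf B}+4\epsilon-o(1). \tag{9}$$

*Step 5: equal moments.* Let $\bar{\mathbf X}=[\mathbf X_1,\dots,\mathbf X_P]$ and $\boldsymbol\Omega=\bar{\mathbf X}^\top\bar{\mathbf X}/k$. For $j\ge1$,
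$$\operatorname{tr}\mathbf B^j=\operatorname{tr}\big((\mathbf I_P\otimes\mathbf K)\boldsymbol\Omega\big)^j .$$

We use asymptotic freeness for the orthogonal group [18]: two bounded matrix sequences with limiting $*$-moments become asymptotically free, almost surely, when one of them is conjugated by an independent Haar orthogonal matrix.

The Wishart matrix $\boldsymbol\Omega$ is orthogonally invariant, is bounded w.h.p., and has Marchenko–Pastur limiting moments. So the limit in probability of $\frac1k\operatorname{tr}\mathbf B^j$ depends on $\mathbf K$ only through the traces of its powers. These traces agree with those of $\tilde{\mathbf K}$. Hence, for every fixed polynomial $q$,
$$\tfrac1k\operatorname{tr}q(\mathbf B)-\tfrac1k\operatorname{tr}q(\tilde{\mathbf B})\to0\quad\text{in probability}. \tag{10}$$

*Step 6: locating the eigenvalues.* Put $s=\epsilon\lambda_0$ and
$$\mathcal C=\{z\in\mathbb C:|z|\le R,\ \operatorname{Re}z\ge-s/2\}.$$
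By Runge's theorem, some polynomial $q$ satisfies $|q(z)-\log(z+s)|\le\epsilon$ on $\mathcal C$.

On $\mathcal C$ we have $|z|\le|z+s|$, so $\log|z|\le\operatorname{Re}q(z)+\epsilon$. On the whole disc $|z|\le R$, we have $\log|z|\le\operatorname{Re}q(z)+C_q$ for a constant $C_q>0$. On $[\lambda_0,R]$, we have $\operatorname{Re}q(z)\le\log z+2\epsilon$.

Let $\varphi$ be the fraction of the eigenvalues of $\mathbf B$ with real part below $-s/2$. These three bounds and (10) give, w.h.p.,
$$\tfrac1k\log|\det\mathbf B|\le\tfrac1k\operatorname{Re}\operatorname{tr}q(\mathbf B)+\epsilon+C_q\varphi\le\tfrac1k\log\det\tilde{\mathbf B}+3\epsilon+C_q\varphi+o(1).$$
Comparing with (9) shows that $\varphi\ge\epsilon/(2C_q)$ w.h.p. The lemma follows with $\gamma_0=\min\{\lambda_0,\ s/2,\ \epsilon/(2C_q)\}$. ∎
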